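# Uniformly Stable Sparse Learning with Weakly Convex Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how uniformly stable a deterministic sparse learning algorithm can be. The task is logistic regression from $n$ examples with bounded features and an arbitrary distribution. A known no-free-lunch theorem shows that Lasso-like algorithms are not stable, but it does not cover all sparse algorithms. We prove that any algorithm that selects at most $s$ out of $d\ge 2s$ features and has excess risk $\varepsilon$ has a stability parameter of order at least $1/(\varepsilon n)+1/\sqrt{\varepsilon ns}$. We then construct a polynomial-time algorithm that attains this bound. It rests on firm shrinkage, the proximal operator of a weakly convex penalty, which creates exact zeros and preserves large entries while remaining Lipschitz. In particular, one algorithm can use only $\sqrt n$ features, be $\tilde O(n^{-1/2})$-uniformly stable, and have excess risk $\tilde O(n^{-1/2})$.

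## I. Introduction

Sparsity and stability are two common requirements on a learning algorithm. A sparse predictor is cheap to evaluate and to inspect. A stable algorithm depends little on any single example, and therefore generalizes [1].

An example is a pair $z=(x,y)\in\mathcal Z=[-1,1]^d\times\{0,1\}$, and the logistic loss of $\theta\in\mathbb R^d$ is
$$\ell(\theta;z)=\varphi_y(\theta^{\rm T}x),\qquad \varphi_y(t)=\log(1+e^t)-yt .$$
We write $L_P$ for its mean under a distribution $P$, and $L_S$ for its average over a sample $S=(z_1,\dots,z_n)$. Two samples are *neighbors* if they differ in one position.

**Definition 1.** A learner is a deterministic map $A:\mathcal Z^n\to\mathbb R^d$.

- It is *$s$-sparse* if $\|A(S)\|_0\le s$ for every $S$.
- It is *$\gamma$-stable* if $|\ell(A(S);z)-\ell(A(S');z)|\le\gamma$ for all neighbors $S,S'$ and all $z$.
- It is *$\varepsilon$-accurate* if $\mathbb E_{S\sim P^n}L_P(A(S))\le\min_{\|\theta\|_1\le1}L_P(\theta)+\varepsilon$ for every $P$.

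The second property is uniform stability. The loss is $1$-Lipschitz in $\ell_1$, and $\ell(\theta;(x,0))-\ell(\theta;(x,1))=\theta^{\rm T}x$. Hence
$$\tfrac12\|\theta-\theta'\|_1\le\sup_z|\ell(\theta;z)-\ell(\theta';z)|\le\|\theta-\theta'\|_1. \tag{1}$$

Accuracy is compatible with either of the other two properties. Greedy methods give $s=O(1/\varepsilon)$ [2], and entropic regularization gives $\gamma=O(\log(2d)/(\varepsilon n))$ with a dense output [1], [3]. Xu, Caramanis and Mannor [4] proved that a class of sparse algorithms containing the Lasso is not uniformly stable. Their theorem leaves open whether some other learner has all three properties, and at what cost. To our knowledge, this question has not been answered.

Our starting point is the work of Shen and Gu [5], who replace the $\ell_1$ norm in logistic regression by a weakly convex penalty. Such a penalty imitates $\ell_0$, yet its proximal operator is single valued and Lipschitz. They use this regularity for optimization. We use it to make a predictor exactly sparse without losing its stability.

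### A. Contribution and outline

Let $\gamma^\ast$ be the infimum of $\gamma$ over all $s$-sparse, $\varepsilon$-accurate learners. For a sufficiently large absolute constant $C_0$, put
$$\Gamma=\max\left\{\frac1{\varepsilon n},\ \frac1{\sqrt{\varepsilon ns}}\right\},\qquad \Lambda=\lceil C_0\log(2dn)\rceil .$$
Our main result is that
$$\frac{\Gamma}{16}\ \le\ \gamma^\ast\ \le\ 6\Lambda^{13}\,\Gamma \tag{2}$$
whenever $\varepsilon\le1/8$, $d\ge2s$, $s\ge6\Lambda^8/\varepsilon$ and $n\ge36\Lambda^{16}/\varepsilon^2$. Up to logarithms, the last two conditions are the usual sparsity and sample size for $\ell_1$-bounded prediction without any stability requirement [2], [6].

- Section III proves the lower bound in (2). It also shows that a sparse learner which nearly minimizes the training loss on every sample has $\gamma\ge1/(16s)$, however large $n$ is.
- Section IV develops a general sparsification method from firm shrinkage and a perturbed convex problem.
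- Section V chooses a specific perturbation, computed from the sample itself, and proves the upper bound in (2).

The lower bound holds for all learners. The learner attaining it depends on the order of the examples. We have not optimized the logarithmic factors, and we make no claim of practicality.

### B. Notations

We put $D=2d$ and write $\Delta$ for the probability simplex in $\mathbb R^D$. The matrix $B=[I,-I]$ maps $\Delta$ onto the unit $\ell_1$ ball. For a finitely supported signed measure, $\|\nu\|$ is the sum of its absolute masses. The empirical measure of $S$ is $P_S$. Projection onto $[a,b]$ is written $\mathrm{clip}_{[a,b]}$, and $\tilde O$ hides powers of $\Lambda$.

## II. Related works

### A. Stability and sparsity

For bounded losses and fixed confidence, $\gamma$-stability gives a generalization gap of $O(\gamma\sqrt n+n^{-1/2})$ [1]. This was later improved to $O(\gamma\log n+n^{-1/2})$ [7], [8].

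The closest work is [4]. It considers set-valued algorithms that treat the features symmetrically and can discard one of two identical features. For these it proves that $\gamma$ does not tend to zero. Our lower bound needs no assumption on symmetry or tie-breaking. Our upper bound shows that the conclusion of [4] does not extend to all sparse learners.

Bagging gives an average form of stability for any bounded algorithm [9], but does not preserve sparsity. Lipschitz decoders for sparse vectors exist under a restricted isometry condition [10]. Uniform stability, in contrast, must hold on every sample, including those with repeated features.

### B. Randomization and topological obstructions

The private Frank–Wolfe method [11] is sparse, and its output *distribution* is stable. It needs external randomness and does not give a stable map from samples to predictors.

Our construction borrows several known ideas. These are perturbing the leader [12], isolating optima by a few random weights [13], hashing by residues [14], and von Neumann's extraction of fair bits from pairs [15]. Our lower bound is inspired by the use of topology in the study of replicability [16], [17].

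### C. Weakly convex penalty and firm shrinkage

The specific penalty studied in [5] is the minimax concave penalty [18]. It is given by $F(t)=|t|-\zeta t^2$ for $|t|\le1/(2\zeta)$, and is constant beyond that range. Its proximal operator is firm shrinkage [19]. With weight $\tau>0$ and $\zeta=1/(4\tau)$, it reads
$$\mathrm{prox}_{\tau F}(t)=\min\{t,\ 2(t-\tau)_+\},\qquad t\ge0. \tag{3}$$
We will let $\tau$ depend on the input vector. Input-dependent thresholds are also studied in [20], for the purpose of optimization.

## III. Limits of stable sparse learning

### A. A variance bound

An accurate learner must follow the distribution as it changes. We show that its mean output must then be completely spread out for some distribution. There, a sparse output has to fluctuate.

Let $d\ge2s$ and $\Omega=\{\mu\in\mathbb R^{2s}:\|\mu\|_\infty=1\}$. Write $A_0(S)$ for the first $2s$ coordinates of $A(S)$.

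**Theorem 1.** *For each $\mu\in\Omega$, let $S_\mu=(z_1,\dots,z_n)$ have independent entries in a fixed finite subset of $\mathcal Z$, with probabilities continuous in $\mu$. Let $z_i'$ be an independent copy of $z_i$. Suppose that $A$ is $s$-sparse and $\gamma$-stable, and that for every $\mu\in\Omega$,*
$$\mu^{\rm T}\mathbb EA_0(S_\mu)\ge c>0,\qquad \sum_{i=1}^n\Pr(z_i\ne z_i')\le V .$$
*Then $\gamma\ge c/(2\sqrt{sV})$.*

*Proof.* The map $m(\mu)=\mathbb EA_0(S_\mu)$ is continuous. For $t\in[0,1]$, the vector $(1-t)m(\mu)+t\mu$ has positive inner product with $\mu$, so it is nonzero. Thus $m/\|m\|_\infty$ is homotopic to the identity of the sphere $\Omega$. It has degree one and is therefore onto.

Fix $\mu$ such that $m=m(\mu)$ is a multiple of the all-ones vector, and put $\theta=A_0(S_\mu)$. Then $\|m\|_1\ge c$ and $\|m\|_2^2=\|m\|_1^2/(2s)$. Sparsity and Jensen's inequality give
$$\mathbb E\|\theta\|_2^2\ge\frac{\mathbb E\|\theta\|_1^2}{s}\ge\frac{\|m\|_1^2}{s}.$$
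Therefore $\mathbb E\|\theta-m\|_2^2\ge c^2/(2s)$.

Let $\theta^{(i)}$ be the value of $A_0$ after replacing $z_i$ by $z_i'$. The Efron–Stein inequality, summed over coordinates, and (1) give
$$\mathbb E\|\theta-m\|_2^2\le\frac12\sum_i\mathbb E\|\theta-\theta^{(i)}\|_2^2\le2V\gamma^2 .$$
Comparing the two bounds proves the claim. ∎

### B. Lower bounds on the stability

**Theorem 2.** *Let $d\ge2s$, and let $A$ be $s$-sparse and $\gamma$-stable.*

*(a) If $A$ is $\varepsilon$-accurate with $0<\varepsilon\le1/8$, then $\gamma\ge\Gamma/16$.*

*(b) If $L_S(A(S))\le\min_{\|\theta\|_1\le1}L_S(\theta)+1/8$ for every $S$, then $\gamma\ge1/(16s)$.*

**Remark 1.** Part (b) covers every sparse method with such a worst-case training guarantee, whatever its penalty or tie-breaking rule. To be more stable than this, a sparse learner must fit some samples badly. Section V arranges that these samples are unlikely under every distribution.

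*Proof.* All features beyond the first $2s$ are set to zero. We use
$$\varphi_1(t)\ge\log2-t/2,\qquad \varphi_1(1)\le\log2-3/8. \tag{4}$$

(a) Put $p=8\varepsilon$ and define $P_\mu$ as follows. With probability $1-p$, the example is $(0,0)$. Otherwise $y=1$, and $x$ has independent $\pm1$ entries with mean vector $\mu$.

By (4), $L_{P_\mu}(A(S))\ge\log2-(p/2)\mu^{\rm T}A_0(S)$. If $|\mu_j|=1$, the vector $\mu_je_j$ has risk at most $\log2-3p/8$. For $S_\mu\sim P_\mu^n$, accuracy therefore implies
$$\mu^{\rm T}\mathbb EA_0(S_\mu)\ge1/2. \tag{5}$$
Theorem 1 applies with $c=1/2$ and $V=2pn$, and gives $\gamma\ge1/(16\sqrt{\varepsilon ns})$.

Next, couple $S_{-\mu}$ with $S_\mu$ by negating every $x$. The two samples differ in $pn$ positions on average. Adding (5) for $\mu$ and $-\mu$, and using (1), gives
$$1\le\mathbb E\|A(S_\mu)-A(S_{-\mu})\|_1\le2\gamma pn.$$
Thus $\gamma\ge1/(16\varepsilon n)$.

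(b) We may assume $\gamma\le1/16$. In $S_\mu$, let all labels be $1$. Independently for each $i$ and $j\le 2s$, let feature $j$ of example $i$ equal $+1$ with probability
$$\mathrm{clip}_{[0,1]}\big(n(1+\mu_j)/2-i+1\big),$$
and $-1$ otherwise. Each feature is random in at most one example, so we can take $V=2s$.

The vector $\hat\mu$ of feature averages satisfies $\|\hat\mu-\mu\|_\infty\le2/n$, and a feature with $|\mu_j|=1$ is constant. By (4) and the training guarantee, $\hat\mu^{\rm T}A_0(S_\mu)\ge1/2$.

We also need a norm bound. Given any $S$, choose $\mu\in\{\pm1\}^{2s}$ with $\mu^{\rm T}A_0(S)=-\|A_0(S)\|_1$. For this $\mu$ we have $\hat\mu=\mu$, so
$$\|A_0(S)\|_1\le\mu^{\rm T}\big(A_0(S_\mu)-A_0(S)\big)\le2n\gamma .$$
Consequently $\mu^{\rm T}A_0(S_\mu)\ge1/2-4\gamma\ge1/4$ for every $\mu\in\Omega$. Theorem 1 gives $\gamma\ge1/(8\sqrt2\,s)$. ∎

## IV. A stable sparsification method

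### A. Firm shrinkage with a moving threshold

Fix an integer $K\ge1$. For $v\in\Delta$, let $\mathrm{tail}(v)$ be the sum of its entries outside the $K$ largest. We apply (3) with $\tau(v)=\mathrm{tail}(v)/K$:
$$T(v)_j=\min\{v_j,\ 2(v_j-\tau(v))_+\}. \tag{6}$$

**Theorem 3.** *For all $v,v'\in\Delta$:*

*(a) $0\le T(v)\le v$ and $\|T(v)\|_0\le2K$.*

*(b) $\|T(v)-v\|_1\le2\,\mathrm{tail}(v)$.*

*(c) $\|T(v)-T(v')\|_1\le10\|v-v'\|_1$.*

**Remark 2.** These are the only properties of $T$ that we use. Keeping the $K$ largest entries violates (c). For $D>2K$, no proximal operator of a convex penalty satisfies both (a) and (b). Indeed, its fixed points form a convex set, which by (b) would contain every vertex of $\Delta$.

*Proof.* A nonzero output requires $v_j>\tau(v)$. The entries outside the $K$ largest sum to $K\tau(v)$, so at most $K$ of them qualify. This proves (a).

We have $v_j-T(v)_j\le\min\{v_j,\tau(v)\}$. Using the second bound on the $K$ largest entries and the first on the rest gives (b).

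The function $\mathrm{tail}(v)=\min_{|J|\le K}\sum_{j\notin J}v_j$ is $1$-Lipschitz in $\ell_1$. At most $4K$ coordinates are nonzero in $T(v)$ or $T(v')$. Each changes by at most $2|v_j-v_j'|+2|\tau(v)-\tau(v')|$. Summing proves (c). ∎

### B. A replicated convex problem

It remains to find stable vectors with small tails whose average predicts well. Let $\nu_0,\nu_1$ be finitely supported nonnegative measures on $\mathcal Z$, and put
$$\rho=\|\nu_1\|,\qquad f_a(w)=\int\ell(Bw;z)\,d\nu_a(z),\quad a=0,1.$$
Given $\lambda>0$ and perturbations $G^1,\dots,G^R\in\mathbb R^D$, consider
$$\text{minimize}\quad f_1(\bar v)+\frac1R\sum_{r=1}^R\Big[f_0(v^r)+\lambda\sum_{j=1}^Dv^r_j\big(\log v^r_j-G^r_j\big)\Big]. \tag{7}$$
The variables are the replicas $v^1,\dots,v^R\in\Delta$, and $\bar v$ is their average. Only $\nu_1$ couples the replicas.

Because of the entropy term, the solution is unique and has positive entries. For some scalars $c_r$, it satisfies
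$$\log v^r=G^r-\frac{\nabla f_0(v^r)+g}{\lambda}+c_r\mathbf 1,\qquad g=\nabla f_1(\bar v). \tag{8}$$

**Theorem 4.** *Let $v$ and $v'$ solve (7) with data $(\nu_0,\nu_1,G)$ and $(\nu_0',\nu_1',G')$. Put $t_r=\|v^r-v'^r\|_1$ and $\bar t=\frac1R\sum_rt_r$.*

*(a) In general,*
$$\bar t\le\frac{\|\nu_0-\nu_0'\|+\|\nu_1-\nu_1'\|}{\lambda}+\max_r\|G^r-G'^r\|_\infty .$$

*(b) If the data differ only in one vector $G^r$, then*
$$\|g-g'\|_\infty\le\frac{2\rho}R,\qquad \bar t\le\frac{1+\sqrt{\rho/\lambda}}R\,\|G^r-G'^r\|_\infty .$$

**Remark 3.** The first bound in (b) does not depend on the size of the change. Each replica therefore sees a gradient $g$ that is almost unaffected by its own perturbation.

*Proof.* Put $u=\nabla f_1(\bar v)-\nabla f_1(\bar v')$. For an example $z$, let $\delta(z)$ be the difference of $\varphi_y'$ at the predictions of $B\bar v$ and $B\bar v'$. Since $\|x\|_\infty\le1$ and $0\le\varphi_y''\le1$,
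$$\|u\|_\infty^2\le\Big(\int|\delta|\,d\nu_1\Big)^2\le\rho\int\delta^2\,d\nu_1\le\rho\,\langle u,\bar v-\bar v'\rangle . \tag{9}$$

Subtract the two versions of (8), and take the inner product with $v^r-v'^r$, whose entries sum to zero. Pinsker's inequality gives $\langle\log v^r-\log v'^r,v^r-v'^r\rangle\ge t_r^2$. The map $\nabla f_0$ is monotone, and $\|\nabla f_a-\nabla f_a'\|_\infty\le\|\nu_a-\nu_a'\|$ pointwise. Hence
$$\lambda t_r^2+\langle u,v^r-v'^r\rangle\le\kappa_rt_r, \tag{10}$$
where $\kappa_r=\|\nu_0-\nu_0'\|+\|\nu_1-\nu_1'\|+\lambda\|G^r-G'^r\|_\infty$.

Averaging (10) and using $\langle u,\bar v-\bar v'\rangle\ge0$ gives $\lambda\bar t^{\,2}\le\bar t\max_r\kappa_r$. This is (a).

For (b), suppose that only $G^1$ changes. Then $u=g-g'$ and $\kappa_r=0$ for $r\ge2$. Summing (10) over all $r$ gives $t_1\le\|G^1-G'^1\|_\infty$. Summing it over $r\ge2$ gives
$$\frac\lambda R\sum_{r\ge2}t_r^2+\langle u,\bar v-\bar v'\rangle\le\frac{\|u\|_\infty t_1}R. \tag{11}$$
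By (9) and (11), $\|u\|_\infty\le\rho t_1/R\le2\rho/R$. Substituting the first of these bounds in (11) and applying Cauchy–Schwarz gives
$$\frac1R\sum_{r\ge2}t_r\le\sqrt{\frac\rho\lambda}\,\frac{t_1}R.$$
Adding $t_1/R$ completes the proof. ∎

## V. A specific perturbation and the deterministic learner

Throughout this section we assume
$$0<\varepsilon\le1/8,\qquad s\ge\Lambda^8/\varepsilon,\qquad n\ge\Lambda^{16}/\varepsilon^2, \tag{12}$$
and set
$$K=2\Lambda,\qquad\lambda=\frac\varepsilon{\Lambda^6},\qquad R=\left\lfloor\min\Big\{\frac s{5\Lambda},\frac{\varepsilon n}{\Lambda^9}\Big\}\right\rfloor,\qquad b=\left\lfloor\frac n{2R\Lambda^4}\right\rfloor .$$
Since $\Lambda$ is large, (12) implies
$$\frac1\lambda\le R\le n,\qquad R\ge\frac{\min\{s,\varepsilon n\}}{2\Lambda^9},\qquad b\ge\frac n{4R\Lambda^4}\ge\frac{\Lambda^4}\varepsilon . \tag{13}$$

### A. Construction

The perturbations come from comparing examples. A sample dominated by one repeated example provides few useful comparisons. We compensate by coupling the replicas more weakly on such a sample.

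Split $P_S=\nu_0+\nu_1$ by
$$\nu_0(\{z\})=\big(2P_S(\{z\})-1\big)_+,\qquad\nu_1(\{z\})=\min\big\{P_S(\{z\}),\,1-P_S(\{z\})\big\}. \tag{14}$$
Then $\nu_0$ is either zero or supported on the strict majority example $z^\circ$, and
$$\rho=\min\big\{1,\ 2\big(1-\max_zP_S(\{z\})\big)\big\}.$$
Put $\bar\rho=\max\{\rho,\varepsilon\}$.

For $i\le n/2$, let $\sigma_i$ be $1$, $0$ or $-1$ according as $z_{2i-1}$ is lexicographically greater than, equal to, or less than $z_{2i}$. We call the pair *untied* if $\sigma_i\neq0$.

To each triple $(r,q,c)$ with $1\le r\le R$, $1\le q\le\Lambda^2$ and $0\le c<q$, assign a fixed block $I_{r,q,c}$ of $b$ pairs. There are at most $R\Lambda^4$ triples, so the blocks can be taken disjoint. Define the seeds $U$ and the perturbations $G$ by
$$U_{r,q,c}=\mathrm{clip}_{[-\Lambda,\Lambda]}\Big(\frac1{\sqrt{b\bar\rho}}\sum_{i\in I_{r,q,c}}\sigma_i\Big),\qquad G^r_j=\Lambda^3\sum_{q=1}^{\Lambda^2}U_{r,\,q,\,j\bmod q}. \tag{15}$$
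In particular, $\lambda\|G^r\|_\infty\le\varepsilon$. The learner is given in Table I.

**Table I. The stable firm-shrinkage learner.**

| Step | Operation |
|---|---|
| 1 | Compute $\nu_0,\nu_1$ by (14) and $G$ by (15). |
| 2 | Solve (7) for $v^1,\dots,v^R$. |
| 3 | Put $\tilde\theta=\frac1R\sum_rB\,T(v^r)$ and $\alpha=\mathrm{clip}_{[0,1]}(\rho/\varepsilon-1)$. |
| 4 | If $\alpha<1$, let $j$ be the first index maximizing $\lvert x^\circ_j\rvert$, and put $\theta^\circ=(2y^\circ-1)\,\mathrm{sign}(x_j^\circ)\,e_j$. |
| 5 | Return $A(S)=\alpha\tilde\theta+(1-\alpha)\theta^\circ$. |

If $\alpha<1$, then $\rho<2\varepsilon$. In that case $z^\circ=(x^\circ,y^\circ)$ exists and has empirical mass above $7/8$. The vector $\theta^\circ$ minimizes $\ell(\cdot\,;z^\circ)$ over the unit $\ell_1$ ball.

### B. Approximate sparsity of the replicas

**Theorem 5.** *Under (12), for every distribution $P$ and every $r$,*
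$$\mathbb E_{S\sim P^n}\big[\alpha\,\mathrm{tail}(v^r)\big]\le\frac1{2n}.$$

**Remark 4.** Each replica uses at most $\Lambda^4$ seeds to separate $D$ coordinates. This matters because $d$ may be much larger than the number of available signs.

*Proof.* We proceed in four steps.

*Step 1: residues.* We claim that any $2\Lambda$ distinct indices in $\{1,\dots,D\}$ occupy at least $\Lambda+1$ residue classes modulo some $q\le\Lambda^2$.

Suppose not. Then for every such $q$, at least $\Lambda$ pairs of these indices are congruent modulo $q$. So $q^\Lambda$ divides the product of their pairwise distances, which is a positive integer at most $D^{2\Lambda^2}$. Hence $\mathrm{lcm}(1,\dots,\Lambda^2)^\Lambda$ divides this product. It is known that $\mathrm{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge9$ [21]. This gives $\Lambda\le2\log_2D$, contradicting the choice of $\Lambda$.

*Step 2: the supply of signs.* Let $p=\Pr(z_1\ne z_2)$ and $\bar p=\max\{p,\varepsilon/4\}$. Since $1-p=\sum_zP(\{z\})^2$, some point $z^\ast$ has mass at least $1-p$. By Chernoff's bound, at most $2\bar pn$ examples differ from $z^\ast$, except with probability $e^{-\varepsilon n/12}$. On this event $\rho\le4\bar p$.

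If $p\le\varepsilon/4$, this event forces $\alpha=0$, and the theorem follows. Assume from now on that $p>\varepsilon/4$. Let $\mathcal E$ be the event that

- $\rho\le4p$;
- the sample has at least $pn/8$ untied pairs;
- every block has between $pb/2$ and $2pb$ untied pairs.

Since $pb\ge\Lambda^4/4$, Chernoff's bound and a union bound give $\Pr(\mathcal E^c)\le e^{-\Lambda}$.

Every untied pair contains an example other than a fixed most frequent one, so there are at most $\rho n/2$ untied pairs. On $\mathcal E$ we therefore have $p/4\le\bar\rho\le4p$. The number $H$ of untied pairs in any block then satisfies
$$\Lambda^4/8\le b\bar\rho/8\le H\le8b\bar\rho. \tag{16}$$

Condition on the unordered pairs $\{z_{2i-1},z_{2i}\}$, and on $z_n$ if $n$ is odd. This determines $\mathcal E$, $\nu_0$ and $\nu_1$. Assume that $\mathcal E$ holds. The nonzero $\sigma_i$ are now independent fair signs.

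Let $\tilde U$ denote the seeds before clipping. They are independent. By Hoeffding's inequality and (16), some seed of replica $r$ is clipped with probability at most $2\Lambda^4e^{-\Lambda^2/16}\le e^{-\Lambda}$.

A sum of $H$ fair signs takes each value with probability at most $H^{-1/2}$. Thus, for every interval $J$ of length $4\Lambda$,
$$\Pr\big(\Lambda^3\tilde U_{r,q,c}\in J\big)\le\frac{4\Lambda^{-2}\sqrt{b\bar\rho}+1}{\sqrt H}\le\frac{15}{\Lambda^2}. \tag{17}$$

*Step 3: removing the feedback.* Condition also on the seeds of all other replicas. Let $g^\circ$ be the vector $g$ obtained from (7) when $G^r$ is replaced by zero. It is now fixed. Theorem 4(b) and (13) give $\|g-g^\circ\|_\infty\le2\lambda$.

Moreover, $\nabla f_0(v^r)=ta$ for some $t\in[-1,1]$, where $a=B^{\rm T}x^\circ$, or $a=0$ if $\nu_0=0$. Choose $t'\in\lambda\mathbb Z\cap[-1,1]$ with $|t-t'|\le\lambda$, and put $h(t')=-(g^\circ+t'a)/\lambda$. By (8),
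$$\big\|\log v^r-c_r\mathbf 1-G^r-h(t')\big\|_\infty\le3. \tag{18}$$
There are at most $3n$ possible vectors $h(t')$, and all are fixed under our conditioning.

*Step 4: counting near ties.* Suppose that no seed of replica $r$ is clipped and that $v^r$ has at least $2\Lambda$ entries above $e^{-\Lambda}$. By (18), the corresponding entries of $G^r+h(t')$ lie within $\Lambda+6\le2\Lambda$ of its maximum. By Step 1, there are a modulus $q$ and $\Lambda+1$ residues $c$ for which the numbers
$$W_c=\max_{j\equiv c\ (\mathrm{mod}\ q)}\Big(h_j(t')+\Lambda^3\sum_{q'=1}^{\Lambda^2}\tilde U_{r,\,q',\,j\bmod q'}\Big)$$
lie within $2\Lambda$ of each other.

Fix $t'$, $q$ and the residues, and condition on the seeds with moduli other than $q$. Each $W_c$ is then a constant plus $\Lambda^3\tilde U_{r,q,c}$, so these variables are independent. Given one of them, the other $\Lambda$ must fall in an interval of length $4\Lambda$. By (17) and a union bound, the supposed event has probability at most
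$$3n\,\Lambda^2\binom{\Lambda^2}{\Lambda+1}\Big(\frac{15}{\Lambda^2}\Big)^{\Lambda}\le3en\Lambda^3\Big(\frac{15e}\Lambda\Big)^\Lambda\le e^{-\Lambda}.$$

Outside events of total probability $3e^{-\Lambda}$, fewer than $K$ entries of $v^r$ exceed $e^{-\Lambda}$. In that case $\mathrm{tail}(v^r)\le De^{-\Lambda}$. The expectation in the theorem is therefore at most $(D+3)e^{-\Lambda}\le1/(2n)$. ∎

### C. Sparsity, stability and accuracy

**Theorem 6.** *Under (12), the learner in Table I is $s$-sparse, $\Lambda^{13}\Gamma$-stable and $6\varepsilon$-accurate.*

**Remark 5.** Theorem 6 with $\varepsilon/6$ in place of $\varepsilon$, together with Theorem 2(a), proves (2). For $n\ge64\Lambda^{16}$, we may take $\varepsilon=\Lambda^8/\sqrt n$ and $s=\lceil\sqrt n\rceil$. The stability is then at most $\Lambda^9/\sqrt n$, and the excess risk at most $6\Lambda^8/\sqrt n$.

**Remark 6.** The objective in (7) is the sum of a smooth convex function and an entropy term. Entropic proximal gradient descent solves it deterministically, to average $\ell_1$ error $1/n$, in time polynomial in $n$ and $d$. By Theorem 3, using this approximate solution preserves exact sparsity. It adds at most $20/n$ to the stability and $10/n$ to the risk.

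**Remark 7.** The term $1/\sqrt{\varepsilon ns}$ is the cost of determinism. Suppose that the seeds are instead drawn independently and uniformly from $[-1,1]$, independently of $S$. Then (17) still holds, and the first change in the stability proof below disappears. The resulting learner is $6\varepsilon$-accurate on average over the seeds. For every value of the seeds, it is $s$-sparse and $84\Lambda^6/(\varepsilon n)$-stable.

*Proof.* *Sparsity.* By Theorem 3(a), the output has at most $4\Lambda R+1\le s$ nonzero entries, and its $\ell_1$ norm is at most one.

*Stability.* Let $S,S'$ be neighbors. We pass between their instances of (7) by two changes.

First change the signs, keeping the measures and $\bar\rho$ fixed. At most one $\sigma_i$ changes. Hence at most one $G^r$ changes, by at most $2\Lambda^3/\sqrt{b\bar\rho}$ in $\ell_\infty$. Since $\rho\le\bar\rho$ and $\lambda\le\bar\rho$, Theorem 4(b) and (13) give
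$$\bar t\le\frac{2\sqrt{\bar\rho/\lambda}}R\cdot\frac{2\Lambda^3}{\sqrt{b\bar\rho}}=\frac{4\Lambda^3}{R\sqrt{b\lambda}}\le\frac{8\Lambda^8}{\sqrt{\varepsilon nR}}. \tag{19}$$
The cancellation of $\bar\rho$ here is the purpose of the splitting (14).

Next change the measures and $\bar\rho$. From (14),
$$\|\nu_0-\nu_0'\|\le4/n,\qquad\|\nu_1-\nu_1'\|\le2/n,\qquad|\rho-\rho'|\le2/n.$$
The larger normalization in (15) exceeds the smaller by a factor $\omega\le1+2/(\varepsilon n)$. Multiplying a number by $\omega\ge1$ changes its clipped value by at most $\Lambda(\omega-1)$. So every $G^r$ changes by at most $2\Lambda^6/(\varepsilon n)=2/(\lambda n)$. Theorem 4(a) gives
$$\bar t\le\frac8{\lambda n}=\frac{8\Lambda^6}{\varepsilon n}. \tag{20}$$

Finally, $|\alpha-\alpha'|\le2/(\varepsilon n)$. If either weight is below one, both samples have the same strict majority example, so we may use the same $\theta^\circ$ for both. Theorem 3(c), (19), (20) and (13) now yield
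$$\|A(S)-A(S')\|_1\le\frac{4+80\Lambda^6}{\varepsilon n}+\frac{80\Lambda^8}{\sqrt{\varepsilon nR}}\le\big(4+80\Lambda^6+114\Lambda^{25/2}\big)\Gamma\le\Lambda^{13}\Gamma .$$
Stability follows from (1).

*Accuracy.* Let $\theta^\ast=Bw^\ast$, with $w^\ast\in\Delta$, minimize $L_P$ over the unit $\ell_1$ ball. Compare the solution of (7) with the point whose replicas all equal $w^\ast$. Jensen's inequality for $f_0$ and the bound $\lambda\|G^r\|_\infty\le\varepsilon$ give
$$L_S(B\bar v)\le L_S(\theta^\ast)+2\varepsilon+\lambda\log D\le L_S(\theta^\ast)+3\varepsilon .$$

If $\alpha<1$, then $\theta^\circ$ minimizes the $\nu_0$ part of the loss. Hence
$$L_S(\theta^\circ)\le L_S(\theta^\ast)+2\rho\le L_S(\theta^\ast)+4\varepsilon.$$
By convexity, (1) and Theorem 3(b),
$$L_S(A(S))\le L_S(\theta^\ast)+4\varepsilon+\frac{2\alpha}R\sum_r\mathrm{tail}(v^r).$$
Taking expectations and using Theorem 5 gives $\mathbb EL_S(A(S))\le L_P(\theta^\ast)+5\varepsilon$.

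The standard symmetrization and contraction bound for $1$-Lipschitz losses on the $\ell_1$ ball [6] is
$$\mathbb E\sup_{\|\theta\|_1\le1}\big(L_P(\theta)-L_S(\theta)\big)\le2\sqrt{\frac{2\log(2d)}n}.$$
By (12), this is at most $\varepsilon$. Thus $\mathbb EL_P(A(S))\le L_P(\theta^\ast)+6\varepsilon$. ∎

## VI. Conclusion and future work

Sparse learning can be uniformly stable without any assumption on the design. For deterministic logistic regression, the optimal stability is $1/(\varepsilon n)+1/\sqrt{\varepsilon ns}$ up to logarithmic factors. Sparsity therefore costs only logarithmic factors once $s$ is of order $\varepsilon n$, and costs a further factor $\sqrt{\varepsilon n/s}$ below that level. The lower bound comes from a distribution at which the mean output is dense. The upper bound makes the replicas of a stable convex problem almost sparse, and uses firm shrinkage to make them exactly sparse.

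Three questions remain open. We do not know whether the upper bound can be attained by a learner invariant under permutations of the examples. The correct logarithmic factors in (2) are also unknown, as is the tightness of Theorem 2(b).
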